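# A Sharp Identifiability Threshold for Joint Registration and Fusion in Hyperspectral Super-resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint registration and fusion methods estimate a high-resolution hyperspectral image together with a geometric transformation for each observed band. We determine when this problem has a unique solution. Let the scene have spectral rank $L$ and no spatial prior. It is observed through a multispectral image (MSI) with $h<L$ bands and a hyperspectral image (HSI) with $H$ bands, each blurred, warped and downsampled by a factor $s$. The spectral dictionary, the spectral response, the blur kernel and the band-wise affine or polynomial warps are all unknown. We prove that, for sufficiently large images, almost every instance is globally identifiable if and only if
$$L<h+H/s^2 .$$
If all bands share one warp, no scene with $L>h$ is identifiable. Unknown band-wise misregistration therefore enlarges the class of recoverable scenes. Throughout the identifiable range we also obtain an error bound under noise and local quadratic convergence of the Gauss–Newton method. For pure translations the parameter count is misleading: on grids of odd size the threshold is $L\le h+H/(s^2+1)$, and we give an exact criterion in terms of the spectra invisible to the MSI.

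## 1 Introduction

An HSI resolves the spectrum of a scene finely and its geometry coarsely, while an MSI does the opposite. Fusion aims to recover an image with both resolutions. Its most widely used prior is that the spectra lie in a subspace of small dimension $L$.

For registered data, this prior stops being sufficient once $L$ exceeds the number $h$ of MSI bands. Some spectrum in the subspace is then invisible to the MSI, some spatial pattern is invisible to the HSI, and their product is invisible to both. Recovery theorems for $L>h$ have therefore required further structure, such as low-rank or sparse abundance maps.

Real data are also misregistered. Yang, Bai and Lu [1] proposed the RAF model, which combines subspace fusion with batch alignment and gives every band its own unknown transformation. Their convergence theorem presupposes a strongly unique local solution, and they name misalignment with uncertain degradation operators as a direction for future work. This leaves a basic question open: when do the two images determine the scene and the transformations?

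One might expect additional unknown transformations to make recovery harder. However, differently warped bands sample the same $L$ coefficient images at different positions. We show that this information can be used up to the counting limit, even though neither the positions nor the mixing coefficients are known.

Our contributions are the following.

- We prove that fully blind registration and fusion has a unique solution for almost every large instance exactly when $H>s^2(L-h)$. Uniqueness is global: competing warps may be arbitrarily large or degenerate (Theorem 4.1).
- In the same range, we prove an error bound that is linear in the noise, and local quadratic convergence of Gauss–Newton iterations (Theorem 4.2).
- For pure translations, we characterize identifiability by a basis-packing condition. Generically it amounts to $H\ge(s^2+1)(L-h)$ (Theorem 4.3).

Section 2 reviews related work and Section 3 formulates the problem. Section 4 states the results, Section 5 evaluates the thresholds for common sensor dimensions, and Section 6 concludes. The proofs are in the Appendix.

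## 2 Related work

### 2.1 Image registration

Peng *et al.* [2] introduced low-rank batch alignment, on which RAF builds. Super-resolution from shifted, aliased copies of one image goes back to Tsai and Huang [3]. Vandewalle *et al.* [4] gave a generic uniqueness condition for a single signal sampled with unknown offsets. In our problem each frame is a different unknown mixture of several images, and the warps need not be translations. Ahmed and Romberg [5] recover correlated signals with unknown mixing from few samples, using known random modulations.

The idea of exploiting band-to-band misregistration is not ours. Qian and Chen [6] used keystone distortion to enhance resolution, and Su *et al.* [7] and Garg *et al.* [8] developed this approach. These methods reconstruct one high-resolution image and use it to sharpen the cube. They do not give identifiability conditions for the cube.

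### 2.2 HSI-MSI fusion

Subspace methods such as HySure [9] add a spatial regularizer. Recovery guarantees for registered pairs are known under CP [10], Tucker [11], block-term [12] and structured matrix [13] models. Each restricts the coefficient images, whereas ours range over the whole image space.

### 2.3 Registration-fusion methods

Recent algorithms for blind fusion include [14, 15]. The closest theory for unregistered pairs is that of Song, Shrestha and Fu [16]. They recover the scene over the MSI region from low-rank abundance maps and a known spectral response, and over the HSI region under a generative patch model. They need no parametric correspondence between the two images, but their HSI bands are mutually aligned, so neither setting contains the other. To our knowledge, no sharp threshold was known for band-wise registration and fusion.

Our proof borrows two ideas. Comparing tangent spaces at two solutions is standard in tensor identifiability [17] and global rigidity [18]. Removing point masses with a polynomial multiplier is the annihilating-filter method [19].

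## 3 Problem formulation

### 3.1 Preliminary

Let $s\ge2$ be an integer, and put $d=s^2$, $M=sm$ and $N=sn$. We use periodic boundary conditions on $\mathbb T=\mathbb R^2/(M\mathbb Z\times N\mathbb Z)$, whose integer points are the *pixels*.

An $M\times N$ image is identified with its real trigonometric interpolant, with the usual cosine term at the Nyquist frequency for an even side. The space $\mathbb I$ of these interpolants has dimension $MN$ and is invariant under integer shifts. A cube $X\in\mathbb I^H$ is a column of $H$ images, and $\operatorname{rank}X$ is the dimension of their span. A single subscript denotes a band or a matrix row, and $\operatorname{col}$ denotes column space.

Let $\Gamma=\{0,\dots,m-1\}\times\{0,\dots,n-1\}$ and $Q=\{-q,\dots,q\}^2$. For a warp $\tau:\mathbb R^2\to\mathbb R^2$ and a kernel $b\in\mathbb R^Q$, set
$$S_\tau f=\big(f(\tau(x))\big)_{x\in\Gamma},\qquad Bf=b*f=\sum_{v\in Q}b_v\,f(\cdot-v).$$
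Ordinary downsampling corresponds to $\tau(x)=sx$.

### 3.2 Observation model

Let $1\le h<L\le H$ and $K=L-h$. The observations are
$$Y_k=S_{\tau_k}BX_k\quad(1\le k\le H),\qquad Z=RX,\tag{1}$$
where $R\in\mathbb R^{h\times H}$, $\operatorname{rank}X=L$ and $\operatorname{rank}Z=h$. The warp acts before sampling, as in a physical sensor. In [1] it is instead applied to an interpolant of the sampled band, and the two models differ when there is aliasing.

Given families $\mathbb W$ of warps and $\mathbb B$ of kernels, the blind problem is to find $X'$, $R'$, $\tau'\in\mathbb W^H$ and $b'\in\mathbb B$ such that
$$\operatorname{rank}X'\le L,\qquad S_{\tau'_k}B'X'_k=Y_k\ \ (1\le k\le H),\qquad R'X'=Z.\tag{2}$$

Completing the bands of $Z$ to a basis gives
$$X=DF=AZ+CW,\qquad D=(A,C)\in\mathbb R^{H\times(h+K)},\quad F=(Z;W)\in\mathbb I^L,$$
with $RD=(I,0)$. Thus $\operatorname{col}C$ consists of the spectra of the scene that the MSI cannot see.

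Write $\theta=(D,\tau,b)$, $\eta=(\theta,F)$ and $\Phi(\eta)=(Y,Z)$. An *instance* is an $\eta$ with $\operatorname{rank}D=\operatorname{rank}F=L$. Every solution of (2) can be written as $X'=A'Z+C'W'$. It therefore gives a parameter $\eta'$, possibly rank-deficient, with $\Phi(\eta')=\Phi(\eta)$.

**Definition 3.1.** An instance is *identifiable* if every solution of (2) has $X'=X$.

### 3.3 Assumptions

**Assumption 3.1.** $\mathbb W$ is a linear space of polynomial maps of degree at most $r$ that contains all affine maps.

With $r=3$ this covers translations, rotations, flips, and barrel and pincushion distortions.

**Assumption 3.2.** $\mathbb B$ is an affine subspace of $\{b\in\mathbb R^Q:\sum_vb_v=1\}$ containing a kernel for which $B$ is invertible.

A single point $\mathbb B$ describes a known blur, and the whole hyperplane describes an unknown one. If $B$ is singular, no instance with that blur is identifiable.

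Under these assumptions $\eta$ ranges over a finite-dimensional affine space, on which $\Phi$ is real analytic. "Almost every" refers to Lebesgue measure. In particular, it covers absolutely continuous perturbations of the nominal warps, however small.

## 4 Main results

### 4.1 The identifiability threshold

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold.*

*(a) If $H\le dK$, or if all warps coincide, then the instance is not identifiable. There are solutions $X'\ne X$ arbitrarily close to $X$, even with $R'=R$ and $b'=b$.*

*(b) If $H>dK$, there is $m_0=m_0(H,L,s,q,r)$ such that almost every instance is identifiable whenever $m,n\ge m_0$. Moreover, for each solution of (2) there is $v\in\mathbb Z^2$ with*
$$b'=b(\cdot-v),\qquad \tau'_k(x)=\tau_k(x)+v\ \text{ in }\mathbb T\quad\text{for all }k\text{ and all }x\in\Gamma.$$

The proof is in Appendix C. The shift $v$ is an unavoidable exchange between kernel and warps, and it does not affect $X$.

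The spectral response need not be generic.

**Corollary 4.1.** *Fix any $R$ whose columns contain $L+1$ disjoint bases of $\mathbb R^h$. Then Theorem 4.1(b) holds for almost every instance with $RD=(I,0)$.*

**Remark 4.1.** Theorem 4.1 of [1] assumes that a common spatial degradation annihilates no nonzero cube of bounded spectral rank. This fails for a rank-one cube whose spatial factor lies in the null space. In our model, injectivity comes from the differences between the warps.

### 4.2 Error bound and Gauss–Newton convergence

**Theorem 4.2.** *In the setting of Theorem 4.1(b), almost every instance $\eta$ has the following properties.*

*(a) For every compact parameter set $\mathbb K\ni\eta$ there is $\kappa<\infty$ such that*
$$\|D'F'-X\|_F\le\kappa\,\|\Phi(\eta')-\Phi(\eta)\|_F\qquad(\eta'\in\mathbb K).$$
*Hence, if both images are corrupted by a perturbation of total norm $\varepsilon$, every least-squares fit over $\mathbb K$ has error at most $2\kappa\varepsilon$.*

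*(b) Normalize the factorization so that the first $K$ rows of $D$ are $(0,I)$. For noiseless data, the iteration*
$$\eta^{t+1}=\eta^t-d\Phi(\eta^t)^\dagger\big(\Phi(\eta^t)-(Y,Z)\big)$$
*in the remaining variables converges quadratically to the true parameter from every sufficiently close starting point.*

The proof is in Appendix D.

### 4.3 Pure translations

Now restrict both the true and the competing warps to the form $\tau_k(x)=sx+t_k$. Let $B$ be known and invertible. The spectral response remains unknown.

**Theorem 4.3.** *Fix any $C\in\mathbb R^{H\times K}$ of rank $K$.*

*(a) If the rows of $C$ contain $d+1$ disjoint bases of $\mathbb R^K$ and $(m-2)(n-2)>2H(L+2)$, then the instance is identifiable for almost every $(A,t,F)$.*

*(b) If they do not contain $d+1$ disjoint bases and $M,N$ are odd, then no instance with this $C$ is identifiable.*

The proof is in Appendix E.

**Remark 4.2.** For generic $C$ the criterion is $H\ge(d+1)K$. In the range $dK<H<(d+1)K$, translations on large odd grids supply many more equations than unknowns, yet leave the scene ambiguous. Almost every affine perturbation of the warps removes the ambiguity.

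## 5 Numerical illustration

The table evaluates the rank limits for the sensor dimensions reported in [1]. It involves no experiment and makes no claim about the actual warps in these datasets. The size condition of Theorem 4.3(a) holds in the first two rows.

| Dimensions | $H$ | $h$ | $s$ | Common warp: $h$ | Translations: $h+\lfloor H/(d+1)\rfloor$ | General warps: $h+\lfloor (H-1)/d\rfloor$ |
|---|---|---|---|---|---|---|
| GF5–GF1 | 150 | 4 | 2 | 4 | 34 | 41 |
| Pavia | 93 | 4 | 4 | 4 | 9 | 9 |
| CAVE Face | 31 | 3 | 8 | 3 | 3 | 3 |

## 6 Conclusion

Blind band-wise registration and fusion is generically identifiable on large images exactly when $L<h+H/s^2$. The spectral subspace prior alone suffices in this range.

The results have three limitations. The size $m_0$ produced by the proof is large and has not been optimized. The constant $\kappa$ depends on the instance and cannot stay bounded as the warps approach a common one. Finally, the algorithmic guarantee is local. Quantitative noise bounds, efficient initialization, and warps constrained to follow a law in wavelength remain to be studied.

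## References

[1] K. Yang, M. Bai, T. Lu. A hybrid registration and fusion method for hyperspectral super-resolution. arXiv:2407.05279, 2024.

[2] Y. Peng, A. Ganesh, J. Wright, W. Xu, Y. Ma. RASL: Robust alignment by sparse and low-rank decomposition for linearly correlated images. *IEEE Trans. Pattern Anal. Mach. Intell.* 34, 2012.

[3] R. Y. Tsai, T. S. Huang. Multiframe image restoration and registration. *Advances in Computer Vision and Image Processing* 1, 1984.

[4] P. Vandewalle, L. Sbaiz, J. Vandewalle, M. Vetterli. Super-resolution from unregistered and totally aliased signals using subspace methods. *IEEE Trans. Signal Process.* 55, 2007.

[5] A. Ahmed, J. Romberg. Compressive multiplexing of correlated signals. *IEEE Trans. Inf. Theory* 61, 2015.

[6] S.-E. Qian, G. Chen. Enhancing spatial resolution of hyperspectral imagery using sensor's intrinsic keystone distortion. *IEEE Trans. Geosci. Remote Sens.* 50, 2012.

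[7] L. Su, S. Zhou, Y. Yuan. High spatial resolution image restoration from subpixel-shifted hyperspectral images. *J. Appl. Remote Sens.* 9, 2015.

[8] A. Garg, M. Sarkar, S. M. Moorthi, D. Dhar. Hyperspectral spatial super-resolution using keystone error. arXiv:2410.18691, 2024.

[9] M. Simões, J. Bioucas-Dias, L. B. Almeida, J. Chanussot. A convex formulation for hyperspectral image superresolution via subspace-based regularization. *IEEE Trans. Geosci. Remote Sens.* 53, 2015.

[10] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, W.-K. Ma. Hyperspectral super-resolution: A coupled tensor factorization approach. *IEEE Trans. Signal Process.* 66, 2018.

[11] C. Prévost, K. Usevich, P. Comon, D. Brie. Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms. *IEEE Trans. Signal Process.* 68, 2020.

[12] M. Ding, X. Fu, T.-Z. Huang, J. Wang, X.-L. Zhao. Hyperspectral super-resolution via interpretable block-term tensor modeling. *IEEE J. Sel. Top. Signal Process.* 15, 2021.

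[13] H. Liu, R. Wu, W.-K. Ma. Is there any recovery guarantee with coupled structured matrix factorization for hyperspectral super-resolution? arXiv:1907.12728, 2019.

[14] K. Yang, L. Zheng, M. Bai, T. Lu, L. Fang. Breaking spatial boundaries: Spectral-domain registration guided hyperspectral and multispectral blind fusion. arXiv:2506.20293, 2025.

[15] Y. Gao, M. K. Ng, C. Cui. Blind hyperspectral and multispectral images fusion: A unified tensor fusion framework from coupled inverse problem perspective. arXiv:2603.11530, 2026.

[16] J. Song, S. Shrestha, X. Fu. Unregistered spectral image fusion: Unmixing, adversarial learning, and recoverability. arXiv:2603.21510, 2026.

[17] L. Chiantini, G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33, 2012.

[18] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.* 33, 2005.

[19] M. Vetterli, P. Marziliano, T. Blu. Sampling signals with finite rate of innovation. *IEEE Trans. Signal Process.* 50, 2002.

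[20] H. Federer. *Geometric Measure Theory.* Springer, 1969.

[21] J. E. Dennis, R. B. Schnabel. *Numerical Methods for Unconstrained Optimization and Nonlinear Equations.* SIAM, 1996.

[22] J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* 69B, 1965.

# Appendix

## A. Auxiliary lemmas

In Appendices A–D, constants in $O(\cdot)$ depend only on $H,L,s,q,r$, and $m,n$ are sufficiently large. The dimension $p$ of the space of $\theta$ is $O(1)$. A subscript $\mathbb C$ denotes complexification. A subspace is *large* if its codimension is $O(m+n)$.

Put $\chi_1(y)=e^{2\pi\mathrm iy_1/M}$, $\chi_2(y)=e^{2\pi\mathrm iy_2/N}$ and $\chi^\omega=\chi_1^{\omega_1}\chi_2^{\omega_2}$. We use two elementary facts.

- For $|\omega|=O(1)$, the subspace $\{f\in\mathbb I_{\mathbb C}:\chi^\omega f\in\mathbb I_{\mathbb C}\}$ is large. Indeed, it contains all exponentials except those near the edge of the frequency box.
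- If $O(m+n)$ points are deleted from a rectangular grid with sides proportional to $m$ and $n$, an intact square block of any prescribed bounded size remains. Indeed, the grid contains order $mn$ disjoint such blocks.

**Lemma A.1.** *Let $T_\xi$ be linear maps on $\mathbb R^a$ depending smoothly on $\xi$ in an open subset of $\mathbb R^\ell$. For almost every $F\in\mathbb R^a$, every $\xi$ with $T_\xi F=0$ satisfies $\operatorname{rank}T_\xi\le\ell$.*

*Proof.* Choose $\ell+1$ rows. The pairs $(\xi,F)$ for which these rows are independent and annihilate $F$ form a manifold of dimension $a-1$. Its projection to $\mathbb R^a$ is null. Take the union over all choices of rows. ∎

If the family also depends smoothly on $\theta$, the exceptional set of pairs $(\theta,F)$ is $\sigma$-compact, and hence null by Fubini's theorem.

**Lemma A.2.** *Let $\Phi$ be a real analytic map between Euclidean spaces. For almost every $\eta$, every $\eta'$ with $\Phi(\eta')=\Phi(\eta)$ satisfies $\operatorname{im}d\Phi(\eta')=\operatorname{im}d\Phi(\eta)$.*

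*Proof.* Let $\rho$ be the maximal rank of $d\Phi$, which we may assume positive. The set $\Sigma$ where the rank is smaller is null by analyticity. By the Sard–Federer theorem [20, 3.4.3], a $C^\infty$ map sends its points of rank below $\rho$ to a set of zero $\rho$-dimensional Hausdorff measure.

By the constant rank theorem, countably many open sets cover the complement of $\Sigma$, on each of which $\Phi$ is a submersion onto an embedded $\rho$-manifold. Suppose two of these manifolds meet at a point with different tangent spaces. A local defining function of the second then has nonzero differential along the first. Near that point, their intersection lies in a hypersurface of the first.

Thus all such points, together with $\Phi(\Sigma)$, have zero $\rho$-dimensional measure. Their preimage under each submersion is null, and every $\eta$ outside these preimages and $\Sigma$ has the stated property. ∎

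A *point distribution* is a functional $\mu(f)=\sum_y\big(\alpha_yf(y)+\gamma_y\cdot\nabla f(y)\big)$, with complex coefficients and finitely many distinct $y\in\mathbb T$. Its support is $\{y:(\alpha_y,\gamma_y)\neq0\}$.

**Lemma A.3.** *Let $(\mu_x)$ be point distributions, each with $O(1)$ support points. If $f\mapsto(\mu_x(f))_x$ has rank $O(m+n)$ on $\mathbb I_{\mathbb C}$, then some large subspace of $\mathbb I_{\mathbb C}$ vanishes on all the supports.*

*Proof.* Let $\ell$ bound the sizes of the supports. Let $\mathbb F$ consist of the $f\in\mathbb I_{\mathbb C}$ such that $gf\in\mathbb I_{\mathbb C}$ and $\mu_x(gf)=0$, for all $x$ and all polynomials $g(\chi_1,\chi_2)$ of degree below $2\ell$. There are $O(1)$ monomials to check, so $\mathbb F$ is large.

Suppose $f\in\mathbb F$ and $f(y)\ne0$ for some $y\in\operatorname{supp}\mu_x$. For every other support point $y'$, choose a factor $(\chi_j-\chi_j(y'))^2$ that is nonzero at $y$. Let $g$ be the product of these factors and an affine function of $(\chi_1,\chi_2)$. Then $gf$ and its gradient vanish at each $y'$, while their values at $y$ can be prescribed freely. Some choice gives $\mu_x(gf)\neq0$, a contradiction. ∎

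## B. Generic rank properties

Define
$$\mathbb S=\big\{(S_{\tau_k}C_kW)_k:\ W\in\mathbb I^K\big\}\subset\mathbb R^{H\times\Gamma}.$$
Write $e_i\otimes y$ for the array with $y$ in band $i$ and zero elsewhere. Dots denote tangent directions, so $\dot X=\dot DF+D\dot F$.

**Proposition B.1.** *If $H>dK$, almost every $\eta$ has the following properties for every band $i$.*

- **(P1)** *$B$ is invertible, $S_{\tau_i}$ is onto, $D$ and $F$ have rank $L$, and any $K$ rows of $C$ are independent.*
- **(P2)** *If $\tilde W\in\mathbb I^K$ and $S_{\tau_k}C_k\tilde W=0$ for all $k\ne i$, then $\tilde W=0$.*
- **(P3)** *If $w\in\mathbb R^H\setminus\operatorname{col}C$, the map $f\mapsto(w_kS_{\tau_k}f)_k$ has rank greater than $p$ modulo $\mathbb S$.*
- **(P4)** *If $\beta\in\mathbb R^Q$ has sum zero and $d\Phi(\eta)\dot\eta=\big(e_i\otimes S_{\tau_i}(\beta*Z_1),\,0\big)$, then $\beta$, $\dot b$, $\dot\tau$ and $\dot X$ vanish.*

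*Proof.* We express each property through a rank condition on a matrix analytic in $\eta$. It then suffices to verify that condition at one point. By symmetry among the bands we may take $i=H$.

**A test configuration.** Choose $b\in\mathbb B$ with $B$ invertible, and take $D$ and $F$ generic. Index the first $dK$ bands by $0\le l<K$ and $j\in\{0,\dots,s-1\}^2$, and set
$$\tau_{l,j}(x)=x+\big(mj_1+l\lfloor m/K\rfloor,\ nj_2+l\lfloor n/K\rfloor\big).$$
These *tile bands* sample rectangles of pixels. For each $l$, the $d$ rectangles partition the pixels. The remaining *grid bands*, which include band $H$, have $\tau_k(x)=sx$. Property (P1) holds here. So does (P2), because every pixel is sampled by $K$ tile bands.

The tile boundaries cut the pixels into $(sK)^2$ rectangular *cells*, with sides at least $\lfloor m/K\rfloor$ and $\lfloor n/K\rfloor$. Each cell lies in exactly $K$ tiles, and adjacent cells share $K-1$ of them.

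A *pattern* $J$ consists of the $K$ tile bands of one cell and one grid band. Let $u^J\in\mathbb R^H$ be the vector supported on $J$, equal to $1$ on the grid band, with $(u^J)^\top C=0$. We claim that
$$(u^J)^\top w=0\ \text{ for all patterns }J\quad\Longrightarrow\quad w\in\operatorname{col}C.\tag{3}$$
Indeed, on each $J$ such a $w$ agrees with $C\gamma_J$ for a unique $\gamma_J$. Two patterns sharing $K$ bands have the same $\gamma_J$. Moving between adjacent cells and exchanging grid bands connects all patterns, which proves (3).

**Property (P3).** In each cell choose distinct points $y_0,\dots,y_p\in s\Gamma$. Let $f_t\in\mathbb I$ equal $1$ at the point $y_t$ of every cell and $0$ at all other pixels. Consider the linear system
$$S_{\tau_k}\Big(\sum_{t=0}^pw^t_kf_t-C_k\tilde W\Big)=0\qquad(1\le k\le H)$$
in the unknowns $w^0,\dots,w^p\in\mathbb R^H$ and $\tilde W$. It has the solutions $w^t=C\gamma_t$, $\tilde W=\sum_t\gamma_tf_t$, which form a space of dimension $K(p+1)$.

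At the test configuration, evaluating at the points $y_t$ and using (3) gives $w^t\in\operatorname{col}C$. Then (P2) determines $\tilde W$. So there are no other solutions there, and hence none for almost every $\theta$. Taking $w^t=\lambda_tw$ with $w\notin\operatorname{col}C$ shows that the images of $f_0,\dots,f_p$ are independent modulo $\mathbb S$.

**Property (P4).** The linear system in $(\dot\eta,\beta)$ has the solutions
$$\dot D=-CG,\qquad\dot W=GF\qquad(G\in\mathbb R^{K\times L}),\tag{4}$$
with all other components zero. They form a space of dimension $KL$ and have $\dot X=0$. It suffices to show that there are no others at the test configuration.

Any solution has $\dot Z=0$. Fix a pattern $J$ with cell $\Delta$, and put $u=u^J$. Each $y\in s\Gamma\cap\Delta$ is sampled by every band $k\in J$, at an index $x_k(y)$ that is an invertible affine function of $y$. Adding the corresponding equations with weights $u_k$ eliminates $\dot W$ and gives
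$$\sum_{l=1}^L\Big[(\psi_l*F_l)(y)+\varphi_l(y)\cdot\nabla(BF_l)(y)\Big]=0\qquad(y\in s\Gamma\cap\Delta),\tag{5}$$
where
$$\psi_l=(u^\top\dot D)_l\,b+(u^\top D)_l\,\dot b-\mathbf 1_{l=1}u_H\beta,\qquad\varphi_l(y)=\sum_{k\in J}u_kD_{kl}\,\dot\tau_k(x_k(y)).$$

The left side of (5) is linear in $F$ and depends on the $O(1)$ parameters $(\dot\theta,\beta)$. Since $F$ is generic, Lemma A.1 shows that this linear map has rank $O(1)$. So does its restriction to each $F_l$.

The $l$th summand of (5) is a point distribution supported in $y+Q$. Evaluations at distinct pixels are independent, so by Lemma A.3 these supports contain only $O(m+n)$ pixels in total. The distribution is therefore zero for all but $O(m+n)$ points $y$, and in particular on an $(r+1)\times(r+1)$ block. Hence $\psi_l=0$, and the polynomial $\varphi_l$ vanishes identically.

The $K+1\le L$ rows $D_k$, $k\in J$, are independent, so $\dot\tau_k=0$ for $k\in J$. Every band belongs to a pattern, so $\dot\tau=0$.

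Summing the entries of $\psi_l$ gives $u^\top\dot D=0$. For patterns containing band $H$, the equation $\psi_1=0$ now reads $(u^\top D)_1\dot b=\beta$. Different cells have different vectors $u$, and hence different values of $(u^\top D)_1$ for generic $A$. Thus $\dot b=\beta=0$.

Finally, (3) gives $\dot D=-CG$ for some $G$. Then $\dot X=C(\dot W-GF)$, and (P1) and (P2) give $\dot W=GF$. This is (4). ∎

## C. The proof of Theorem 4.1

Write $P_k=S_{\tau_k}B$ and $P'_k=S_{\tau'_k}B'$.

### Part (a)

Consider the map $\tilde W\mapsto(P_kC_k\tilde W)_k$, from a space of dimension $dKmn$ to one of dimension $Hmn$. If it has a kernel vector $\tilde W\neq0$, then $X+\epsilon C\tilde W$ solves (2) for every $\epsilon$, because $RC=0$. This happens when $H<dK$. It also happens when all warps coincide, since $P_1$ has a nontrivial kernel.

In the remaining case, $H=dK$ and the map is bijective, so $B$ is invertible. As $L\ge2$, some $BX_i$ is nonconstant. By analyticity there are arbitrarily small $t\in\mathbb R^2$ with $S_{\tau_i+t}BX_i\ne Y_i$. Replace $\tau_i$ by $\tau_i+t$. The map remains bijective, so some $W'$ close to $W$ makes $X'=AZ+CW'$ reproduce the data. The choice of $t$ forces $X'\neq X$.

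### Part (b)

Take $\eta$ satisfying Proposition B.1 and Lemma A.2, and let $\Phi(\eta')=\Phi(\eta)$. By Lemma A.2, the space
$$\mathbb U=\{\dot Y:\ (\dot Y,0)\in\operatorname{im}d\Phi\}$$
is the same at $\eta$ and at $\eta'$. Computing it at $\eta$ gives
$$\mathbb U=\mathbb S+\operatorname{im}\partial_\theta Y(\theta,F),\qquad\dim(\mathbb U/\mathbb S)\le p.\tag{6}$$

Fix a band $i$. By (P1), the projection of $\mathbb U$ to band $i$ is all of $\mathbb R^\Gamma$. Computed at $\eta'$, this projection has dimension at most $\operatorname{rank}P'_i+p$. Therefore
$$\operatorname{rank}P'_i\ge mn-p.\tag{7}$$

Row $x$ of $P'_i$ is the point distribution $\mu'_x=\sum_{v}b'_v\delta_{\tau'_i(x)-v}$. Call one of its support points *stray* if it lies outside $\tau_i(x)+Q$.

**Step 1. A large subspace vanishes at all stray points.** Varying the entry $A'_{i1}$ shows that $e_i\otimes P'_iZ_1\in\mathbb U$. By (6) there is $\dot\theta$ with
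$$e_i\otimes P'_iZ_1-\partial_\theta Y(\theta,F)\dot\theta\in\mathbb S.$$
For fixed $\theta$, the left side is linear in $F$ and depends smoothly on the $O(1)$ parameters $(\tau'_i,b',\dot\theta)$. After discarding a further null set of $\eta$, Lemma A.1 shows that this linear map has rank $O(1)$ modulo $\mathbb S$.

Restrict the map to $F=(f;0;\dots;0)$. Its value is an array $\mu(f)$ whose entries are given by point distributions
$$\mu_{k,x}=\mathbf 1_{k=i}\,\mu'_x-\nu_{k,x},\qquad\operatorname{supp}\nu_{k,x}\subset\tau_k(x)+Q.$$
We have $\mu(f)\in\mathbb S_{\mathbb C}$ for all $f$ in a subspace of $\mathbb I_{\mathbb C}$ of codimension $O(1)$.

Let $g=\sum_\omega g_\omega\chi^\omega$ be either of the two functions
$$\prod_{v=-q}^q\big(\chi_1-e^{2\pi\mathrm iv/M}\big)^2,\qquad\prod_{v=-q}^q\big(\chi_2-e^{2\pi\mathrm iv/N}\big)^2.$$
Both vanish together with their gradients on $Q$, and their common zero set in $\mathbb T$ is $Q$. Define
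$$\tilde\mu_{k,x}(f)=\mu_{k,x}\big(g(\cdot-\tau_k(x))f\big)=\sum_\omega g_\omega\,\chi^{-\omega}(\tau_k(x))\,\mu_{k,x}(\chi^\omega f).\tag{8}$$

Multiplying the array $\big(C_k\tilde W(\tau_k(x))\big)_{k,x}$ entrywise by $\chi^{-\omega}(\tau_k(x))$ replaces $\tilde W$ by $\chi^{-\omega}\tilde W$. This multiplication therefore maps a large subspace of $\mathbb S_{\mathbb C}$ into $\mathbb S_{\mathbb C}$. The sum in (8) has $O(1)$ terms, so $\tilde\mu(f)\in\mathbb S_{\mathbb C}$ for all $f$ in a large subspace of $\mathbb I_{\mathbb C}$.

On the other hand, the multiplier in (8) annihilates every $\nu_{k,x}$. Thus
$$\tilde\mu_{k,x}=\mathbf 1_{k=i}\;g(\cdot-\tau_i(x))\,\mu'_x.$$
By (P2), $\mathbb S_{\mathbb C}$ contains no nonzero array supported on one band. Hence $\tilde\mu$ vanishes on a large subspace. Applying Lemma A.3 for both choices of $g$ gives a large subspace $\mathbb F$ that vanishes at every stray point.

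**Step 2. Only $O(m+n)$ rows have a stray point.** The rows of $P'_i$ whose support points are all stray annihilate $\mathbb F$. They span a space of dimension $O(m+n)$, so by (7) there are $O(m+n)$ of them.

Any other row has a support point in $\tau_i(x)+Q$. Its stray points then have the form $\tau_i(x)+v$ with $v\in\{-3q,\dots,3q\}^2$. For fixed $v$, the evaluations at the points $\tau_i(x)+v$, $x\in\Gamma$, are independent, by (P1) and the shift invariance of $\mathbb I$. So only $O(m+n)$ of them annihilate $\mathbb F$. Summing over $v$ proves the claim.

**Step 3. The warps differ by a constant.** By Step 2, there is a square block in $\Gamma$ of side $r(4q+1)+1$ whose rows $\mu'_x$ have no stray points. On this block, $\tau'_i-\tau_i$ is congruent modulo $M\mathbb Z\times N\mathbb Z$ to a function $v(x)\in\{-2q,\dots,2q\}^2$.

Along a horizontal or vertical line of the block, the $(r+1)$st differences of either coordinate of $v(x)$ are multiples of $M$ or $N$. They are also bounded by $2^{r+2}q$, so they vanish. That coordinate is therefore a polynomial of degree at most $r$ on the line. It takes some value more than $r$ times, so it is constant. Thus $v(x)$ equals a constant $v_i$ on the block.

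By Newton's interpolation formula, each value of the polynomial $\tau'_i-\tau_i-v_i$ on $\mathbb Z^2$ is an integer combination of its values on the block. Hence $\tau'_i(x)=\tau_i(x)+v_i$ in $\mathbb T$ for all $x\in\Gamma$. Consequently
$$P'_if=S_{\tau_i}(\tilde b*f),\qquad\tilde b=b'(\cdot+v_i).$$
The kernel $\tilde b$ has sum one. It is supported in $Q$, because the block has no stray points.

**Step 4. The kernels agree.** Both $e_i\otimes P'_iZ_1$ and $e_i\otimes P_iZ_1$ lie in $\mathbb U$. Applying (P4) to their difference gives $\tilde b=b$. Hence $P'_i=P_i$ and $b'=b(\cdot-v_i)$ for every $i$. A nonzero finitely supported kernel has no translation symmetry, so all the $v_i$ coincide.

**Step 5. The scenes agree.** Let $w$ be a column of $C'$. Varying $W'$ shows that $(w_kP_kf)_k\in\mathbb U$ for every $f\in\mathbb I$. Since $B$ is invertible, (6) and (P3) give $w\in\operatorname{col}C$. So $C'=CG$ for some $G$.

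Take the tangent direction $\dot A=A'-A$, $\dot W=GW'-W$, with all other components zero. It has $\dot X=X'-X$ and
$$d\Phi(\eta)\dot\eta=\big((P_kX'_k-P_kX_k)_k,\ 0\big)=0.$$
Property (P4) with $\beta=0$ gives $X'=X$. ∎

### Proof of Corollary 4.1

The conclusion of Theorem 4.1(b) is preserved when the rows of $D$ are multiplied by nonzero scalars. Consider the map $(\lambda,D)\mapsto\operatorname{diag}(\lambda)D$ on $\mathbb R^H\times\{D:RD=(I,0)\}$.

For $l\le L$, let $D_k$ be the $l$th unit row for every band $k$ in the $l$th basis. Use the rows indexed by the last basis to enforce $RD=(I,0)$. Then $\dot\lambda\mapsto R\operatorname{diag}(\dot\lambda)D$ is onto $\mathbb R^{h\times L}$, so the map is a submersion at $(\mathbf 1,D)$.

Being polynomial, it is a submersion almost everywhere. Hence the preimage of the exceptional set of Theorem 4.1(b) is null, and Fubini's theorem gives the claim. ∎

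## D. The proof of Theorem 4.2

**Part (a).** Let $\rho$ be the maximal rank of $d\Phi$, and regard $X=DF$ as a function of the parameter. By (P4), $\ker d\Phi\subset\ker dX$ almost everywhere. So the map $(\Phi,X)$ has rank at most $\rho$ everywhere.

By Lemma A.2, $d\Phi$ has rank $\rho$ near every point of the fiber $\Phi^{-1}(\Phi(\eta))$, so $\ker d\Phi\subset\ker dX$ there. By the constant rank theorem, $X$ is locally a smooth function of $\Phi$. By Theorem 4.1, $X$ is constant on the fiber. The inequality therefore holds in a neighborhood of each point of the fiber.

Finitely many such neighborhoods cover the part of the fiber in $\mathbb K$. On the rest of $\mathbb K$, the residual is bounded away from zero and $X$ is bounded. This proves the inequality. A least-squares fit $\eta'$ satisfies $\|\Phi(\eta')-\Phi(\eta)\|_F\le2\varepsilon$ by the triangle inequality.

**Part (b).** By (P1), the normalization is achieved by an invertible change of basis in the factorization, which preserves $\Phi$ and $X$. By (P4), a kernel vector of $d\Phi$ has vanishing $\dot X$, $\dot Z$, $\dot\tau$ and $\dot b$.

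After normalization, $W$ consists of the first $K$ bands of $X$, so $\dot W=0$. Then $\dot DF=0$, and hence $\dot D=0$. The Jacobian is thus injective. Gauss–Newton converges locally quadratically at a zero of a smooth residual with injective Jacobian [21, Section 10.2]. ∎

## E. The proof of Theorem 4.3

Group the frequencies into the $mn$ alias classes
$$\{\omega_j=\omega+(mj_1,nj_2):\ j\in\{0,\dots,s-1\}^2\}.$$
The linear map $\Phi(\theta,\cdot)$, complexified, is a direct sum over these classes. Call a class *regular* if it contains no Nyquist frequency. All classes are regular when $M,N$ are odd. In general, the base points $\omega$ of the regular classes contain an $(m-1)\times(n-1)$ box.

On a regular class we have the classical aliasing relation (cf. [3])
$$\hat Y(\omega)=\Lambda_\omega\sum_j\hat b(\omega_j)\,V_j\hat X(\omega_j),\tag{9}$$
where $\Lambda_\omega=\operatorname{diag}(\chi^\omega(t_k))$, $V_j=\operatorname{diag}(e^{2\pi\mathrm i\,j\cdot t_k/s})$, and every $\hat b(\omega_j)$ is nonzero. Put $\mathbb E=(\operatorname{col}C)_{\mathbb C}$ and $\mathbb V=\sum_jV_j\mathbb E$.

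### Part (a)

We first show that almost every $t$ has two properties.

- **(T1)** The map $\tilde W\mapsto(P_kC_k\tilde W)_k$ is injective.
- **(T2)** $\dim\mathbb V=dK$, and if $V_jw\in\mathbb V$ for all $j$, then $w\in\mathbb E$.

For (T1), assign the $d$ integer shifts $j$ to $d$ of the disjoint bases. Every pixel is then sampled by a basis. So (T1) holds at one point, and hence almost everywhere.

Property (T2) says that the linear system $V_jw=\sum_{j'}V_{j'}C\gamma_{jj'}$, taken over all $j$, has only its obvious $K$-dimensional space of solutions. One example again suffices. Take $t_k=(\lambda_k,s\lambda_k)$ and $\zeta=\operatorname{diag}(e^{2\pi\mathrm i\lambda_k/s})$, where $\zeta$ is constant on each of the $d+1$ bases, with distinct values. Then $V_j=\zeta^{j_1+sj_2}$ runs through $\zeta^0,\dots,\zeta^{d-1}$. By the Vandermonde determinant, the sum $\sum_{l=0}^d\zeta^l\mathbb E$ is direct.

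If $w\in\mathbb V\setminus\mathbb E$, write $w=\sum_{l\le l_0}\zeta^lw_l$ with $w_l\in\mathbb E$, $w_{l_0}\neq0$ and $1\le l_0<d$. Then $\zeta^{d-l_0}w\notin\mathbb V$. This proves (T2).

Every nonzero vector of $\mathbb E$ has at least $d+1$ nonzero entries. Hence, for almost every $A$, its first column $a$ satisfies
$$\Pi a\notin\mathbb E\quad\text{for every nonzero coordinate projection }\Pi.\tag{10}$$

Now let $\Phi(\eta')=\Phi(\eta)$. The parameter $\theta'=(D',t')$ has dimension $p=H(L+2)$. For almost every $F$, the map $\Phi(\theta,\cdot)$ has rank at most $p$ modulo the image of $\Phi(\theta',\cdot)$. To see this, fix any set of columns of the matrix of $\Phi(\theta',\cdot)$. On the open set of $\theta'$ where they are independent, apply Lemma A.1 to $\Phi(\theta,\cdot)$ followed by projection onto their orthogonal complement.

Thus, in all but $p$ classes, the image of $\Phi(\theta,\cdot)$ is contained in that of $\Phi(\theta',\cdot)$. Call these classes *good*. In each coordinate direction there are at least $(m-2)(n-2)/2>p$ disjoint adjacent pairs of regular classes. So each direction has an adjacent pair of good regular classes.

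Put $\Theta_\omega=\Lambda_\omega^{-1}\Lambda'_\omega$, which is multiplicative in $\omega$. Setting $Z=0$ in (9) gives $\mathbb V\subset\Theta_\omega\mathbb V'$ on a good regular class. Equality holds because $\dim\mathbb V'\le dK$. The adjacent pairs show that $\Theta_{(1,0)}$ and $\Theta_{(0,1)}$ preserve $\mathbb V$. Hence every $\Theta_\omega$ does, and $\mathbb V'=\mathbb V$. It follows that
$$V_j\mathbb E'=\Theta_{(mj_1,nj_2)}^{-1}V'_j\mathbb E'\subset\mathbb V\quad\text{for all }j,$$
so $\mathbb E'\subset\mathbb E$ by (T2).

Next let $a,a'$ be corresponding columns of $A,A'$. Taking a single nonzero Fourier coefficient of $Z$ in a good regular class gives
$$V_j(a-\Theta_{\omega_j}a')\in\mathbb V\quad\text{for all }j.\tag{11}$$
Let $\Theta$ be $\Theta_{(1,0)}$ or $\Theta_{(0,1)}$, and take the adjacent good pair in that direction. Apply $\Theta$ to (11) for the first class and subtract (11) for the second. This yields $V_j(\Theta-I)a\in\mathbb V$.

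The projection $\Pi$ onto the coordinates where $\Theta\ne1$ is $\Theta-I$ times a polynomial in $\Theta$. So $V_j\Pi a\in\mathbb V$ for all $j$, and (T2) and (10) force $\Pi=0$. Therefore $t'_k=t_k$ in $\mathbb T$ for all $k$.

Now (11) and (T2) give $a-a'\in\mathbb E$ for every column. Hence $X'-X=C\tilde W$ for some $\tilde W$, and (T1) gives $X'=X$.

### Part (b)

Edmonds' base packing theorem [22] states that the rows of $C$ contain $d+1$ disjoint bases if and only if
$$|J|\ge(d+1)\big(K-\operatorname{rank}C_{J^c}\big)\quad\text{for every }J\subset\{1,\dots,H\},$$
where $C_{J^c}$ consists of the rows outside $J$. Take a violating set $J$. Let $\mathbb E_J$ be the subspace of $\mathbb E$ supported on $J$, and put $\ell=\dim\mathbb E_J=K-\operatorname{rank}C_{J^c}$. Then $|J|<(d+1)\ell$.

If the sum $\mathbb V_J=\sum_jV_j\mathbb E_J$ is not direct, then (T1) fails by (9). The instance is then not identifiable, as in the proof of Theorem 4.1(a).

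Otherwise $\dim\mathbb V_J=d\ell$. The map $w\mapsto(V_jw\bmod\mathbb V_J)_j$ on $\mathbb C^J$ has a kernel of dimension at least
$$|J|-d(|J|-d\ell)=\ell+(d-1)\big((d+1)\ell-|J|\big)>\ell.$$
So some $w\notin\mathbb E$ has $V_jw\in\mathbb V$ for all $j$. All classes are regular, so (9) gives $(w_kP_kZ_1)_k\in\mathbb S_{\mathbb C}$. Taking the real or imaginary part, we obtain a real $w\notin\operatorname{col}C$ and $\tilde W\in\mathbb I^K$ with $w_kP_kZ_1=P_kC_k\tilde W$ for all $k$.

For $\epsilon\ne0$, the scene
$$X'=X+\epsilon\,(wZ_1-C\tilde W)$$
differs from $X$ and produces the same $Y$. It factors as $D'(Z;W-\epsilon\tilde W)$, where $D'$ is $D$ with $\epsilon w$ added to its first column. For small $\epsilon$ the matrix $D'$ has rank $L$, so some $R'$ satisfies $R'D'=(I,0)$. Thus $X'$ solves (2). ∎
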